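# Inverse median regression and the necessity of ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust versions of sliced inverse regression replace slice means by multivariate medians, and are unbiased when the predictor is elliptically contoured. We prove the converse for predictors with a density on $\mathbb R^p$. Fix $1\le d<p$. If the spatial, halfspace or Oja median is unbiased in every regression with $d$ indices, then the predictor is elliptically contoured. No moment is assumed for the spatial median. For the halfspace median a finite mean is assumed only when $d=1$ and $p\ge3$. For the Oja median we assume a finite mean and full support. At a single subspace, the spatial median is unbiased exactly when all radially weighted means are. Unbiasedness of the halfspace median at a single subspace forces the linearity condition of sliced inverse regression, provided the conditional variances are finite. In an example with independent predictors, the bias of the halfspace median persists for most directions as $p\to\infty$, while the biases of the mean and the spatial median vanish.

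*AMS subject classifications:* 62H05, 62H12, 62G35

*Keywords:* Central space; Ellipticity; Halfspace depth; Linearity condition; Multivariate median

## 1. Introduction

A regression with many predictors is often studied by first replacing them with a few linear combinations. For a response $Y$ and a predictor $X\in\mathbb R^p$, sufficient dimension reduction [4] looks for $B\in\mathbb R^{p\times d}$, $d<p$, such that
$$Y\perp\!\!\!\perp X\mid B^TX. \tag{1}$$
The column space of such a matrix is a dimension reduction space. The smallest one, when it exists, is the central space.

Sliced inverse regression [14] estimates the central space from the means of $X$ within slices of the response. It is unbiased under the linearity condition, which asks that $E(X\mid B^TX)$ be affine in $B^TX$. The scope of this condition is well understood. With finite variances, it holds for all $B$ only if $X$ is elliptically contoured; see Eaton [8] and Hardin [11]. In high dimensions it holds approximately for most directions under mild assumptions, as shown by Hall and Li [10].

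Slice means are sensitive to contamination and need not exist. Contour projection [23] addresses this by normalizing the predictor. Dong, Yu and Zhu [6] proposed two methods that guard against inliers as well as outliers. Weighted inverse regression estimation uses radially weighted slice means, and sliced inverse median estimation uses spatial medians. They showed that both are unbiased when $X$ has a density of the form
$$|\Gamma|^{-1/2}g\{(x-\mu)^T\Gamma^{-1}(x-\mu)\}. \tag{2}$$
Christou [3] studied inverse regression with the halfspace median [22] and the Oja median [16]. Kurnaz [13] recently treated more general weights, again under ellipticity.

These results give sufficient conditions. They leave open whether some median frees inverse regression from ellipticity, or at least from linearity. The classical converses do not answer this, because they rest on the tower property of the mean. Their analogues for convex bodies, which go back to Brunn and Blaschke, concern midpoints and centroids of sections [15]. The closest result for medians that we know is that of Barnes et al. [2], who show that a linear posterior median under additive normal noise forces a normal prior.

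In this paper we prove that ellipticity is necessary for each of the three medians and each fixed $d$, under the conditions in Theorem 3. We also study a single subspace. Theorem 1 gives the exact condition for the spatial median and shows that it links the two methods of [6]. Theorem 2 shows that the halfspace median, although defined by probabilities alone, can be unbiased only if the conditional *mean* is linear, provided the conditional variances are finite. Theorem 4 shows that the Hall–Li phenomenon fails for this median. All statements are at the population level, and all proofs are in the Appendix.

Throughout, $p\ge2$ and $X$ has a Lebesgue density, with no smoothness assumed. Let $\mu$ be any vector and $\Gamma$ any positive definite matrix, obtained from the law of $X$ by any rule. Put $Z=\Gamma^{-1/2}(X-\mu)$, with law $P$ and density $f$. Then (2) says that $Z$ is spherical.

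Given a $d$-dimensional subspace $\mathcal S$, we use orthonormal coordinates in which
$$Z=(T,W)\in\mathbb R^d\times\mathbb R^m,\qquad m=p-d,\qquad \mathcal S=\mathbb R^d\times\{0\}.$$
Write $\nu_t$ for the conditional law of $W$ given $T=t$. The linearity condition at $\mathcal S$ is
$$\int w\,\nu_T(dw)=0\quad\text{almost surely}. \tag{3}$$

If $Y\perp\!\!\!\perp Z\mid T$, the law of $Z$ given $Y\in J$ is proportional to $q(t)P(dz)$, where $q(t)=\Pr(Y\in J\mid T=t)$. Every measurable $q:\mathbb R^d\to[0,1]$ arises in this way. We call such a measure, when nonzero, a *slice over $\mathcal S$*. A median is *unbiased at $\mathcal S$* if every slice over $\mathcal S$ has at least one median in $\mathcal S$. Our necessity results therefore hold however ties between medians are broken. "Almost every subspace" refers to the rotation invariant measure.

## 2. Inverse regression with the spatial median

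The spatial median of a finite measure $\rho$ minimizes
$$L_\rho(x)=\int(\|z-x\|-\|z\|)\,\rho(dz).$$
Weighted inverse regression instead uses $\int\kappa(\|z\|)z\,\rho(dz)$ for a weight function $\kappa$. The next result identifies when each is valid.

**Theorem 1.** *For a subspace $\mathcal S$ of dimension $1\le d<p$, the following are equivalent.*

(a) *The spatial median is unbiased at $\mathcal S$.*

(b) *$\int\kappa(\|z\|)z\,\rho(dz)\in\mathcal S$ for every slice $\rho$ over $\mathcal S$ and every measurable $\kappa\ge0$ with $r\kappa(r)$ bounded.*

(c) *Almost surely,*
$$E\big(W/\|Z\|\ \big|\ T,\|Z\|\big)=0. \tag{4}$$

*If $T$ has support $\mathbb R^d$, it suffices in (a) to consider slices with $|q-1/2|\le\delta$, for any fixed $\delta>0$.*

Condition (4) is linearity on each contour separately. It holds, for example, when $W$ is conditionally symmetric given $T$. It implies (3) whenever the conditional means exist. It is strictly stronger than (3), since for $m=1$ it is the same as conditional symmetry. By the last assertion of the theorem, when $T$ has full support a failure of (4) already causes bias in a binary regression with nearly balanced classes.

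## 3. Inverse regression with the halfspace median

The depth $D_\rho(x)$ is the infimum of $\rho(H)$ over closed halfspaces $H$ containing $x$. A halfspace median is a point of maximal depth. It is affine equivariant and solves a max–min problem, so there is no linear estimating equation from which to read off a condition on $P$. Nevertheless we have the following.

**Theorem 2.** *Let $\mathcal S$ have dimension $1\le d<p$.*

(i) *Suppose $\int\|w\|^2\nu_T(dw)<\infty$ almost surely. If the halfspace median is unbiased at $\mathcal S$, then the linearity condition (3) holds.*

(ii) *If $d=p-1$, then, with no moment assumption, the halfspace median is unbiased at $\mathcal S$ if and only if $\nu_T$ is almost surely symmetric about zero.*

The idea behind (i) is as follows. By affine equivariance, a thin slice near $t$ can be stretched into a product $h\otimes\nu_t$, where $h$ is any density we choose. Adding a very diffuse component to $h$ changes the mass of a halfspace by an almost linear function of its normal vector, and the slope involves the mean of $\nu_t$. If the median stays in $\mathcal S$, a second order comparison of the two maximal depths shows that this slope is zero.

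## 4. Necessity of ellipticity

For a measure with a finite first moment, an Oja median minimizes
$$V_\rho(x)=\int|\det(z_1-x,\ldots,z_p-x)|\,\rho(dz_1)\cdots\rho(dz_p).$$
Since the central space is unknown, a method must be unbiased wherever that space lies. Our main result determines when this is so.

**Theorem 3.** *Fix $1\le d<p$, and consider one of the following:*

- *the spatial median;*
- *the halfspace median, assuming $E\|Z\|<\infty$ if $d=1$ and $p\ge3$;*
- *the Oja median, assuming that $E\|Z\|<\infty$ and that $Z$ has support $\mathbb R^p$.*

*Then the following are equivalent.*

(a) *$X$ has an elliptically contoured density of the form (2).*

(b) *The median is unbiased at every subspace.*

(c) *The median is unbiased at almost every $d$-dimensional subspace.*

*Moreover, if (a) fails, the $d$-dimensional subspaces at which the spatial median is unbiased lie in a closed null set. The same holds for the halfspace median if $Ee^{c\|Z\|}<\infty$ for some $c>0$.*

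Taking $d=p-1$ shows that, for the spatial and halfspace medians, (a) and (b) are equivalent for every predictor with a density. For small $d$, heavy tails are handled by a fact from integral geometry: every distribution has finite conditional moments of order $d$ given almost every $d$-dimensional projection.

Restricting to smooth models does not help. In the model $Y=\ell(T)+\varepsilon$, with $\ell$ smooth and $\varepsilon$ standard normal, the slice $Y\le0$ has $q=\Phi(-\ell)$, where $\Phi$ is the standard normal distribution function. These functions approximate every $q$ almost everywhere. The criteria $L$, $D$ and $V$ then converge locally uniformly and their optimizers stay bounded. Thus unbiasedness in these models implies unbiasedness at $\mathcal S$.

One might hope to replace the standardization by a nonlinear rule for recovering $B$ from the span of the slice medians. For the halfspace median, even the dimension of that span is an obstacle.

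**Corollary 1.** *Fix $1\le d<p$. Assume $E\|X\|^2<\infty$ if $d=1$, and $E\|X\|<\infty$ if $d\ge2$. Suppose that for almost every $B\in\mathbb R^{p\times d}$ there is a $d$-dimensional affine subspace that contains a halfspace median of every slice of every regression (1). Then $X$ is elliptically contoured.*

## 5. High-dimensional predictors

For slice means, the result of Hall and Li [10] softens the need for ellipticity when $p$ is large. For the halfspace median, one skewed coordinate is enough to remove this protection.

Let $\zeta$ have a density, mean zero and variance one, with $\Pr(\zeta\ge0)<1/4$. An example is the standardized version of $e^{2N}$ with $N$ standard normal. Let $Z=(N_1,\ldots,N_{p-1},\zeta)$ have independent coordinates, with each $N_j$ standard normal.

**Theorem 4.** *There are continuous functions $q_1,q_2:\mathbb R\to[0,1/2]$ and a constant $c>0$, not depending on $p$, with the following property. Let $\beta\in\mathbb R^p$ be unit vectors whose last coordinate tends to zero as $p\to\infty$. Let $Y\in\{1,2,3\}$ satisfy $\Pr(Y=j\mid Z)=q_j(\beta^TZ)$ for $j=1,2$.*

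(i) *For $j=1,2$, the distances from $\operatorname{span}(\beta)$ of the mean and the spatial median of $Z$ given $Y=j$ tend to zero.*

(ii) *For all large $p$, any halfspace medians $x_1,x_2$ of these two slices are distinct, and the angle between $x_1-x_2$ and $\operatorname{span}(\beta)$ is at least $c$.*

The last coordinate of a uniformly random unit vector tends to zero in probability, so the theorem covers most directions. Since (ii) concerns a difference of medians, no choice of center removes the bias.

## 6. Discussion

Under the conditions of Theorem 3, the ellipticity assumption of [6] cannot be weakened for a method that must work for all directions and links. At a given subspace with finite conditional variances, the spatial and halfspace medians both demand at least as much of the predictor as the mean does. Theorem 4 gives a reason to prefer the spatial median when $p$ is large.

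Some questions remain open. We have not removed the finite mean for the halfspace median when $d=1$ and $p\ge3$, or the support assumption for the Oja median. Our proofs for these two medians use slices of small probability, so they do not settle the case of a fixed number of equally likely slices.

## Appendix. Proofs

The first lemma is a version of Eaton's theorem [8] that needs no moments.

**Lemma 1.** *Fix $1\le d<p$.*

(i) *If $E\|Z\|^k<\infty$ for some $k\ge0$, then for almost every $\mathcal S$ we have $\int\|w\|^{d+k}\nu_T(dw)<\infty$ almost surely.*

(ii) *If (3) holds for almost every $\mathcal S$, then $Z$ is spherical.*

(iii) *If $Z$ is not spherical and $Ee^{c\|Z\|}<\infty$ for some $c>0$, the subspaces satisfying (3) form a closed null set.*

**Proof.** For $O\in SO(p)$ write $OZ=(T_O,W_O)$, and let $dO$ be Haar measure. Given $Z$, the ratio $\|T_O\|^2/\|Z\|^2$ has the $\mathrm{Beta}(d/2,m/2)$ law. So the measure of $\{O:\|T_O\|\le r\}$ is at most $C(r/\|Z\|)^d$, and
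$$\int E\{\|Z\|^{d+k}1(\|T_O\|\le r)\}\,dO\le Cr^dE\|Z\|^k. \tag{A.1}$$
Letting $r$ run through the integers proves (i).

For (ii), take $\chi\in C_c^1(\mathbb R^d)$ and put $G(O)=E\chi(T_O)$. Let $R_\tau$ be rotation by the angle $\tau$ in a coordinate plane $(i,j)$ with $i\le d<j$. Then
$$\frac{d}{d\tau}\chi(T_{R_\tau O})=\pm\,\partial_i\chi(T_{R_\tau O})\,(R_\tau OZ)_j.$$
By (A.1) with $k=0$, this is integrable jointly in $O$, $Z$ and $\tau$ in a bounded interval. By (3), its expectation over $Z$ vanishes for almost every $(O,\tau)$. Fubini's theorem gives $G(R_\tau O)=G(O)$ for almost every $O$, and continuity gives it for all $O$. These rotations generate $SO(p)$, so $G$ is constant. Hence $u^TZ$ has the same law for all unit vectors $u$, and $Z$ is spherical.

For (iii), polynomials are dense in $L^2$ of the law of $T_O$. So (3) holds exactly when $E\{W_O\,Q(T_O)\}=0$ for every monomial $Q$. These expectations are polynomials in $O$, and by (ii) they do not all vanish identically on $SO(p)$. Since $SO(p)$ is a connected analytic manifold, their common zero set is closed and null. $\square$

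**Proof of Theorem 1.** Statement (b) says that $W/\|Z\|$ is orthogonal to all products of a bounded function of $T$ and a bounded function of $\|Z\|$. This is (c).

For $r>0$ define
$$u(t,r)=\int\frac{\nu_t(dw)}{(\|w\|^2+r^2)^{1/2}},\qquad v(t,r)=\int\frac{w\,\nu_t(dw)}{(\|w\|^2+r^2)^{1/2}}.$$
For $s\in\mathbb R^d$ put
$$\alpha_s=(T-s)\,u(T,\|T-s\|),\qquad \gamma_s=v(T,\|T-s\|).$$
Both have norm at most one. For a slice $\rho$ with weight $q=q(T)$, the function $L_\rho$ is convex, coercive and continuously differentiable. Its gradient at $(s,0)$ is $-(Eq\alpha_s,Eq\gamma_s)$. Under (c) we have $\gamma_s=0$, so a minimizer on $\mathcal S$ is a global minimizer. This proves (a).

Now assume (a). If $Eq\alpha_s=0$, then $(s,0)$ minimizes $L_\rho$ on $\mathcal S$, and hence on $\mathbb R^p$. Thus
$$Eq\alpha_s=0\quad\Longrightarrow\quad Eq\gamma_s=0. \tag{A.2}$$

Let $\Omega$ be the interior of the convex hull of the support of $T$, so that $\Pr(T\in\Omega)=1$. For $s\in\Omega$, the convex cone $\{Eq\alpha_s:q\ge0\text{ bounded}\}$ lies in no halfspace and therefore equals $\mathbb R^d$. Choose a bounded $q_0\ge0$ with $E(1+q_0)\alpha_s=0$. After rescaling we have a weight $q_s$, bounded away from zero and one, with $Eq_s\alpha_s=0$.

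For the last assertion of the theorem, let $\Omega$ instead be a small ball around a point $s_0$ with $E\alpha_{s_0}=0$, and use
$$q_s=\tfrac12\{1-(E\alpha_s)^T(E\alpha_s\alpha_s^T)^{-1}\alpha_s\}.$$
This is uniformly close to $1/2$ and satisfies $Eq_s\alpha_s=0$. In both cases $\Pr(T\in\Omega)>0$, and (A.2) applies to $q_s$ and to all its small uniform perturbations.

Define the continuous matrix function $C(s)=(E\gamma_s\alpha_s^T)(E\alpha_s\alpha_s^T)^{-1}$. Each coordinate $e$ of $\gamma_s-C(s)\alpha_s$ is bounded and orthogonal to $\alpha_s$. Applying (A.2) to $q_s$ and $q_s+\epsilon e$ gives $Ee\gamma_s=0$, and so $Ee^2=0$. Using a countable dense set of $s$ and continuity, we obtain a set $\mathcal T$ with $\Pr(T\in\mathcal T)=1$ such that
$$v(t,\|t-s\|)=u(t,\|t-s\|)\,C(s)(t-s),\qquad t\in\mathcal T,\ s\in\Omega\setminus\{t\}. \tag{A.3}$$

Let $t\in\mathcal T\cap\Omega$ and let $a$ be a unit vector. Taking $s=t\pm ra$ in (A.3) gives $\{C(t+ra)+C(t-ra)\}a=0$. Letting $r\to0$ gives $C(t)=0$. Thus $C$ vanishes on a subset of $\Omega$ of positive Lebesgue measure.

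By (A.3), for each $t\in\mathcal T$ the real analytic function $v(t,\cdot)$ has uncountably many zeros. It therefore vanishes on $(0,\infty)$. Finally,
$$v(t,r)=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}e^{-\lambda r^2}\int we^{-\lambda\|w\|^2}\nu_t(dw)\,d\lambda .$$
By uniqueness of the Laplace transform, the inner integral is zero for all $\lambda>0$. By uniqueness again, $W$ has conditional mean zero given $\|W\|$ under $\nu_t$. This is (c). $\square$

We use the following standard facts about depth [7,19]. If $\rho$ has a density, then $D_\rho$ is continuous and quasi-concave, vanishes at infinity, and has maximum at least $\rho(\mathbb R^p)/(p+1)$. If densities converge in $L^1$ to a nonzero limit, their depths converge uniformly. Their medians then stay bounded, and every limit point is a median of the limit. We call this last property *stability*.

**Lemma 2.** *If the halfspace median is unbiased at $\mathcal S$, then almost surely $\nu=\nu_T$ has the following property.*

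(H) *For every nonzero integrable $h\ge0$ on $\mathbb R^d$, the product $h\otimes\nu$ has a halfspace median in $\mathbb R^d\times\{0\}$.*

**Proof.** Almost every $t$ is a Lebesgue point of the $L^1(\mathbb R^m)$-valued map $t\mapsto f(t,\cdot)$ [5, Chapter II]. Fix such a $t$ with $\int f(t,w)\,dw>0$. For bounded, compactly supported $h$, take the slice with $q(t')\propto h\{(t'-t)/\delta\}$. The affine map $(t',w)\mapsto((t'-t)/\delta,w)$ preserves $\mathcal S$. It sends this slice to a multiple of $h(s)f(t+\delta s,w)$, which converges in $L^1$ to $h(s)f(t,w)$ as $\delta\to0$. Stability gives (H) for these $h$, and then for all $h$. $\square$

Call $\xi\ne0$ *active* for $\rho$ if $\rho\{z:\xi^Tz\ge0\}=D_\rho(0)$. We write $\xi=(a,\theta)\in\mathbb R^d\times\mathbb R^m$. The next lemma is a form of the usual optimality condition for the halfspace median [7,19].

**Lemma 3.** *Let $\rho=h\otimes\nu$, where $h>0$ everywhere and $\nu$ has a density. Suppose that the origin is a halfspace median and that every active normal has $a\ne0$. Then for each $v\in\mathbb R^p$ some active $\xi$ satisfies $v^T\xi\ge0$.*

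**Proof.** Otherwise $v^T\xi<0$ and $a\ne0$ on a neighborhood of the compact set of active unit normals. On this neighborhood, $\rho\{\xi^Tz\ge\epsilon\xi^Tv\}>\rho\{\xi^Tz\ge0\}$ for $\epsilon>0$, because $h>0$. On the rest of the unit sphere, the left side exceeds $D_\rho(0)$ for small $\epsilon$, by uniform continuity. By compactness $D_\rho(\epsilon v)>D_\rho(0)$, a contradiction. $\square$

**Proof of Theorem 2(i).** Let $\nu$ have a density, a finite second moment and property (H). In this proof $W\sim\nu$, and we must show that $\bar w=EW$ is zero. Put
$$D_*=\min_{\|\theta\|=1}\Pr(\theta^TW\ge0),$$
with minimizer $\theta_*$. For a probability density $h$, every point $(s,0)$ has depth at most $D_*$ under $h\otimes\nu$. Hence (H) gives $D_*>0$.

*Step 1: a product whose maximal depth is less than $D_*$.* Let $U\in\mathbb R^d$ be independent of $W$ and have a density, with $\log U_1\sim N(0,\sigma^2)$. Consider the depth of $(s,0)$ under the law of $(U,W)$. It is zero if $s_1\le0$. If $s_1>0$, put $\omega=\Pr(U_1\le s_1)$. The halfspace $\{U_1\ge s_1\}$ has mass $1-\omega$. The halfspace $\{\theta_*^TW\ge\epsilon(U_1/s_1-1)\}$ has mass at most
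$$\omega\Pr(\theta_*^TW\ge-\epsilon)+\sigma^{-1}\log(1+\epsilon^{-2})+\Pr(\theta_*^TW\ge1/\epsilon).$$
This follows by splitting the range of $U_1/s_1$ at $1$ and $1+\epsilon^{-2}$. Both halfspaces contain $(s,0)$, and
$$\min(1-\omega,\omega D_*)\le D_*/(1+D_*).$$
Taking $\epsilon$ small and then $\sigma$ large makes the supremum of the depth over $\mathbb R^d\times\{0\}$ less than $D_*$.

This strict inequality survives a small $L^1$ change in the density of $U$. We may therefore replace that density by a finite mixture $h_0=\sum_j\lambda_jN(u_j,\sigma_j^2I_d)$. By (H), after translating $h_0$ the origin is a median of $h_0\otimes\nu$, with depth $D_0<D_*$.

For $\xi$ in the cylinder $\mathcal C=\{(a,\theta):\|a\|=1\}$, the mass of $\{\xi^Tz\ge0\}$ is
$$\Psi(\xi)=\sum_j\lambda_jE\,\Phi\{(a^Tu_j+\theta^TW)/\sigma_j\}.$$
The right side has bounded first and second derivatives on $\mathbb R^p$, since $E\|W\|^2<\infty$.

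Put $\eta=(D_*-D_0)/3$. Halfspaces through the origin with $a=0$ have mass at least $D_*$. By continuity there is $K$ such that $\Psi\ge D_0+2\eta$ on $\mathcal C$ when $\|\theta\|\ge K$. Consequently all active normals can be scaled to lie in $\mathcal C\cap\{\|\theta\|<K\}$. This remains true after any measure of mass $\eta$ is added.

*Step 2: a linear perturbation lowers the minimum quadratically.* We claim that for some $c_1>0$ and all $\|v\|\le1$,
$$\min\{\Psi(\xi)+v^T\xi:\ \xi\in\mathcal C,\ \|\theta\|\le K+1\}\le D_0-c_1\|v\|^2. \tag{A.4}$$
The argument is a quantitative relative of the uniqueness proof for best uniform affine approximation of a smooth function; see [18].

By Lemma 3 choose an active $\xi_0=(a_0,\theta_0)\in\mathcal C$ with $v^T\xi_0\le0$. Let $v_0$ be the projection of $v$ on the tangent space of $\mathcal C$ at $\xi_0$. Follow the geodesic of $\mathcal C$ from $\xi_0$ with velocity $-v_0$. Since $\xi_0$ minimizes $\Psi$ on $\mathcal C$, the function $\Psi(\xi)+v^T\xi$ has initial derivative $-\|v_0\|^2$ along this curve. Its second derivative is at most $L\|v_0\|^2$ for a constant $L\ge1$. At time $1/L$ we have $\|\theta\|\le K+1$, and the value is at most
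$$D_0-|v^T\xi_0|-\|v_0\|^2/(2L).$$
The normal component of $v$ is $v^T(a_0,0)$, whose absolute value is at most $|v^T\xi_0|+K\|v_0\|$. So $\|v\|\le|v^T\xi_0|+(K+1)\|v_0\|$, and (A.4) follows.

*Step 3: adding a diffuse component.* For $b\in\mathbb R^d$ and $\tau>0$, let
$$h_{b,\tau}=h_0+\eta\,N(b/\tau,\tau^{-2}I_d).$$
Under $h_{b,\tau}\otimes\nu$, the mass of $\{\xi^Tz\ge0\}$ for $\xi\in\mathcal C$ is
$$\Psi_{b,\tau}(\xi)=\Psi(\xi)+\eta E\Phi(a^Tb+\tau\theta^TW).$$
We have $|\Phi(x)-1/2-x/\sqrt{2\pi}|\le\psi(|x|)$, where $\psi(x)=\min(x^2,x^3)$. Also $\psi(x+y)\le8\psi(x)+8\psi(y)$ for $x,y\ge0$, and $E\psi\{\tau(K+1)\|W\|\}=o(\tau^2)$ as $\tau\to0$ by dominated convergence. Put $v=\eta(2\pi)^{-1/2}(b,\tau\bar w)$. Then
$$|\Psi_{b,\tau}(\xi)-\Psi(\xi)-\eta/2-v^T\xi|\le8\|b\|^3+o(\tau^2), \tag{A.5}$$
uniformly in $b$ and in $\xi\in\mathcal C$ with $\|\theta\|\le K+1$.

Define $M(b,\tau)=\min_{\mathcal C}\Psi_{b,\tau}-D_0-\eta/2$. Let $c_2=c_1\eta^2/(2\pi)$ and $r_0=\min(1,c_2/16)$. For $\|b\|\le r_0$ and small $\tau$, (A.4) and (A.5) give
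$$M(b,\tau)\le-c_2(\|b\|^2+\tau^2\|\bar w\|^2)+8\|b\|^3+o(\tau^2). \tag{A.6}$$

*Step 4: keeping the median at the origin.* On $\|b\|=r_0$, the right side of (A.6) is at most $-c_2r_0^2/2+o(1)$, whereas $M(0,\tau)\to0$. So for small $\tau$, the maximum of $M(\cdot,\tau)$ over $\|b\|\le r_0$ is attained at an interior point $b_\tau$. From now on, "active" refers to $h_{b_\tau,\tau}\otimes\nu$.

For every $s\in\mathbb R^d$, some active normal has $a^Ts\ge0$. Otherwise, replacing $b_\tau$ by $b_\tau-\epsilon s$ would strictly increase $\Psi_{b,\tau}$ near the active set. As in Lemma 3, this would increase its minimum.

Thus every point $(s,0)$ lies in an active halfspace and is no deeper than the origin. By (H), the origin is a median. Lemma 3 now gives an active $\xi$ with $v^T\xi\ge0$. Since $\Psi(\xi)\ge D_0$, (A.5) yields
$$M(b_\tau,\tau)\ge-8\|b_\tau\|^3-o(\tau^2).$$
Combining this with (A.6) and $16\|b_\tau\|\le c_2$ gives $c_2\tau^2\|\bar w\|^2\le o(\tau^2)$. Hence $\bar w=0$. $\square$

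**Proof of Theorem 2(ii).** Under conditional symmetry, the set of medians of a slice is convex and invariant under $w\mapsto-w$. It therefore meets $\mathcal S$.

Conversely, let the real variable $W\sim\nu$ have a density and satisfy (H). Put
$$\Delta(u)=E\Phi(e^uW)-\tfrac12,\qquad \Delta_k(u)=\int\Delta(u+y)k(y)\,dy,$$
where $k$ is positive and integrable. Take $h=\int N(0,e^{-2y}I_d)\,k(y)\,dy$. For $\|a\|=1$, the halfspace through the origin with normal $(a,\pm e^u)$ has mass $\frac12\int k\pm\Delta_k(u)$.

Let $w_0$ be a median of $\nu$. The function $\Delta$ formed from $W-w_0$ vanishes at $\pm\infty$. So if $k$ is a normal density whose variance tends to infinity, the depth of $(0,w_0)$ tends to $1/2$. Points $(s,0)$ have depth at most $\min\{\Pr(W\ge0),\Pr(W\le0)\}$. By (H), $\Pr(W\ge0)=1/2$, and hence $\Delta\in C_0(\mathbb R)$.

Suppose $\Delta\not\equiv0$. Choose a normal density $k_0$ with $\Delta_{k_0}\not\equiv0$, and let $k=k_0(1+\phi)$ for $\phi$ in a small ball about zero in $C_0(\mathbb R)$. By (H), convexity and the symmetry of $h$, the origin is a median. Its depth is less than $\frac12\int k$, so normals with $a=0$ or $\theta=0$ are not active. Lemma 3 with $v=(0,\pm1)$ gives
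$$\max_u\Delta_k(u)=\max_u\{-\Delta_k(u)\}>0.$$

Both sides are continuous convex functions of $\phi$. By Mazur's theorem, a continuous convex function on an open convex subset of a separable Banach space is Gateaux differentiable on a dense set [17]. At such a point, let $u_1$ and $u_2$ attain the two maxima. Equating the derivatives gives $\Delta(u_1+\cdot)=-\Delta(u_2+\cdot)$. So either $\Delta\equiv0$ or $|\Delta|$ is periodic, and both contradict $0\ne\Delta\in C_0(\mathbb R)$.

Therefore $\Delta\equiv0$. Differentiating gives $EWe^{-\lambda W^2}=0$ for all $\lambda>0$. Thus $W$ has conditional mean zero given $|W|$, which is symmetry. $\square$

**Proof of Theorem 3.** Under (a), each slice over $\mathcal S$ is invariant under $(t,w)\mapsto(t,-w)$. For each of the three medians, the set of medians is nonempty, convex and invariant under this map, so it meets $\mathcal S$. Thus (a) implies (b), and (b) implies (c). We prove the remaining assertions for each median in turn.

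*Spatial median.* If it is unbiased at $\mathcal S$, then by Theorem 1 the law with density proportional to $e^{-\|z\|^2}f(z)$ satisfies (3) at $\mathcal S$. This law has exponential moments, and it is spherical exactly when $P$ is. Lemma 1(iii) gives the assertion about the null set, and hence that (c) implies (a).

*Halfspace median.* Suppose $d\ge2$, or $d=1$ and $E\|Z\|<\infty$. By Lemma 1(i), the conditional second moments are finite for almost every $\mathcal S$. So (c) and Theorem 2(i) give (3) for almost every $\mathcal S$. If $p=2$, the same follows from Theorem 2(ii), since Lemma 1(i) supplies conditional first moments. Lemma 1(ii) now gives (a). The assertion under an exponential moment follows from Theorem 2(i) and Lemma 1(iii).

*Oja median.* The function $V_P$ is convex and coercive. It is continuously differentiable, because at each $x$ the determinant is affine in $x$ and almost surely nonzero. Suppose the Oja median is unbiased at $\mathcal S$. Let $t$ be a Lebesgue point of $t\mapsto f(t,\cdot)\in L^1\{(1+\|w\|)dw\}$ with $\int f(t,w)\,dw>0$. By the support assumption, such $t$ are dense.

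For $\lambda>0$, the measure
$$\rho_\delta=P(\,\cdot\mid\|T-t\|\le\delta)+\lambda P$$
is a multiple of a slice. As $\delta\to0$ it converges weakly, together with its first absolute moment, to $\rho=P_t+\lambda P$. Here $P_t$ is the law of $(t,W)$ with $W\sim\nu_t$. So $V_{\rho_\delta}\to V_\rho$ pointwise, and locally uniformly by convexity. All these functions are at least $\lambda^pV_P$, so their minimizers are bounded. Hence $V_\rho$ has a minimizer in $\mathcal S$.

Expand
$$V_\rho=\sum_{k=0}^p\binom pk\lambda^kV_k,$$
where $V_k$ uses $k$ points from $P$ and $p-k$ points from $P_t$. Each $V_k$ is Lipschitz. For $k\le d-2$, the points from $P_t$ are affinely dependent, so $V_k=0$. For $k=d-1$ the determinant factorizes, and for constants $c,c'>0$,
$$V_{d-1}(s,w)=c\,E|\det(T_1-t,\ldots,T_{d-1}-t,s-t)|\ge c'\|s-t\|,$$
where the $T_i$ are independent copies of $T$. This term vanishes at $s=t$. It follows that for small $\lambda$, every minimizer of $V_\rho$ has $s=t$. Hence $(t,0)$ is a minimizer.

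For $k\ge d$, the determinant at $(t,0)$ is almost surely nonzero, so $V_k$ is differentiable there. Thus
$$\sum_{k=d}^p\binom pk\lambda^k\nabla_wV_k(t,0)=0$$
for all small $\lambda>0$. The coefficient of $\lambda^p$ gives $\nabla_wV_P(t,0)=0$.

Under (c), continuity now gives $\nabla V_P(x)\in\mathcal S$ for every $d$-dimensional $\mathcal S$ and every $x\in\mathcal S$. So $\nabla V_P(x)$ is a multiple of $x$, and $V_P$ is rotation invariant.

To recover $P$ from $V_P$ we follow Koshevoy [12]. Let $\mathcal K\subset\mathbb R^{p+1}$ be the origin-symmetric convex body with support function $(b,v)\mapsto E|b+v^TZ|$. It has nonempty interior. By the volume formula for zonoids [20, Section 5.3], the projection of $\mathcal K$ on the hyperplane orthogonal to $(1,x)$ has volume
$$\frac{2^p}{p!}\,\frac{V_P(x)}{(1+\|x\|^2)^{1/2}}.$$
By continuity, $V_P$ determines the volumes of all hyperplane projections of $\mathcal K$. Aleksandrov's theorem states that these volumes determine an origin-symmetric convex body with nonempty interior [9, Section 3.3]. Therefore $E|b+v^TZ|=E|b+v^TOZ|$ for all $b$, $v$ and orthogonal $O$. Differentiating in $b$ shows that $v^TZ$ and $v^TOZ$ have the same law. So $Z$ is spherical. $\square$

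**Proof of Corollary 1.** Assume $EX=0$. Let $F$ be the affine subspace attached to a matrix $B$ of full rank. A halfspace median lies in the closed convex hull of the support. Slices concentrated near a value of $B^TX$ therefore show that $B^TF$ contains the support of $B^TX$. Hence $B^TF=\mathbb R^d$, and $F$ is the graph of an affine function over $\operatorname{span}(B)$.

Subtract this function from the remaining coordinates. By affine equivariance, Lemma 1(i) and Theorem 2(i), $E(X\mid B^TX)$ is affine in $B^TX$ for almost every $B$. Since $EX=0$, there is a linear projection $\Pi_B$ onto $\operatorname{span}(B)$ with
$$E(v^TX\mid B^TX)=(\Pi_Bv)^TX.$$

We finish as in Hardin [11]. By Jensen's inequality, $\Pi_B$ is a contraction for the norm $(E|v^TX|^k)^{1/k}$, where $k=2$ if $d=1$ and $k=1$ otherwise. By compactness, every $d$-dimensional subspace is the range of a contractive projection.

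For $k=2$ the norm is Euclidean. For $k=1$ it is Euclidean by Kakutani's theorem [1], which gives this conclusion whenever, for some fixed $2\le d<p$, every $d$-dimensional subspace is the range of a contractive projection. Change coordinates so that the norm is the standard one. Contractive projections are then orthogonal, so (3) holds for almost every subspace. Lemma 1(ii) completes the proof. $\square$

**Proof of Theorem 4.** First take $p=3$ and $\beta=(1,0,0)^T$. For a slice with weight $q$, let $I(q)$ be the compact interval formed by the last coordinates of its halfspace medians.

Suppose that some $b$ lies in $I(q)$ for every continuous $q$, and hence, by stability, for every $q$. By convexity and symmetry in $N_2$, every slice has a median on the line $\{(t,0,b):t\in\mathbb R\}$. Theorem 2(i), applied to $Z-(0,0,b)$, gives $b=E\zeta=0$. But in each normalized slice the law of $\zeta$ is unchanged. Points with last coordinate zero thus have depth below $1/4$, whereas the maximal depth is at least $1/4$.

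So the intervals have no common point, and two of them, $I(q_1)$ and $I(q_2)$, are disjoint. Rescale $q_1$ and $q_2$ to take values in $[0,1/2]$.

For general $p$ and $\beta$, rotate the normal coordinates so that $\beta=((1-\epsilon^2)^{1/2},0,\ldots,0,\epsilon)$, where $\epsilon\to0$. In either slice, the middle $p-2$ coordinates are standard normal and independent of the other two. Hence the depth of $(t,y,w)$, with $y\in\mathbb R^{p-2}$, equals the depth of $(t,\|y\|,w)$ in the three-dimensional model with the same $\epsilon$.

The three-dimensional slices converge in $L^1$ as $\epsilon\to0$. By stability, $x_1-x_2$ is bounded and its last coordinate is bounded away from zero. The last coordinate of its projection on $\beta$ is $O(\epsilon)$. This proves (ii).

For (i), the slice mean $\bar z$ is bounded, its middle coordinates vanish, and its last coordinate tends to zero. So its distance from $\operatorname{span}(\beta)$ tends to zero.

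It remains to show that the spatial median is close to $\bar z$; see [21] for results of this kind. Uniformly for bounded $x$, the variable $\omega_x=\sqrt p/\|Z-x\|$ tends to one in probability. Its fourth moment is bounded for large $p$, because $\|Z-x\|^2$ stochastically dominates $\chi^2_{p-1}$. So the convergence also holds in $L^2$.

Fix $\delta>0$ and let $x=\bar z+\delta e$ with $\|e\|=1$. For the normalized slice $\rho$, the Cauchy–Schwarz inequality gives
$$\sqrt p\;e^T\nabla L_\rho(x)=E_\rho\{\omega_x\,e^T(x-Z)\}=\delta+o(1),$$
uniformly in $e$. By convexity, the spatial median lies within $\delta$ of $\bar z$ for all large $p$. $\square$

## References

[1] D. Amir, Characterizations of Inner Product Spaces, Birkhäuser, Basel, 1986.

[2] L.P. Barnes, A. Dytso, J. Liu, H.V. Poor, $L^1$ estimation: on the optimality of linear estimators, IEEE Trans. Inform. Theory 70 (2024).

[3] E. Christou, Robust dimension reduction using sliced inverse median regression, Statist. Papers 61 (2020) 1799–1818.

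[4] R.D. Cook, Regression Graphics, Wiley, New York, 1998.

[5] J. Diestel, J.J. Uhl, Vector Measures, American Mathematical Society, Providence, 1977.

[6] Y. Dong, Z. Yu, L. Zhu, Robust inverse regression for dimension reduction, J. Multivariate Anal. 134 (2015) 71–81.

[7] D.L. Donoho, M. Gasko, Breakdown properties of location estimates based on halfspace depth and projected outlyingness, Ann. Statist. 20 (1992) 1803–1827.

[8] M.L. Eaton, A characterization of spherical distributions, J. Multivariate Anal. 20 (1986) 272–276.

[9] R.J. Gardner, Geometric Tomography, second ed., Cambridge University Press, 2006.

[10] P. Hall, K.C. Li, On almost linearity of low dimensional projections from high dimensional data, Ann. Statist. 21 (1993) 867–889.

[11] C.D. Hardin, On the linearity of regression, Z. Wahrsch. Verw. Gebiete 61 (1982) 293–302.

[12] G.A. Koshevoy, Lift-zonoid and multivariate depths, in: Developments in Robust Statistics, Physica, Heidelberg, 2003, pp. 194–202.

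[13] F.S. Kurnaz, Guarded readmission weighting for robust single-index Fréchet regression, arXiv:2611.34349, 2026.

[14] K.C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. 86 (1991) 316–327.

[15] M. Meyer, S. Reisner, Characterizations of ellipsoids by section-centroid location, Geom. Dedicata 31 (1989) 345–355.

[16] H. Oja, Descriptive statistics for multivariate distributions, Statist. Probab. Lett. 1 (1983) 327–332.

[17] R.R. Phelps, Convex Functions, Monotone Operators and Differentiability, second ed., Springer, Berlin, 1993.

[18] T.J. Rivlin, H.S. Shapiro, Some uniqueness problems in approximation theory, Comm. Pure Appl. Math. 13 (1960) 35–47.

[19] P.J. Rousseeuw, I. Ruts, The depth function of a population distribution, Metrika 49 (1999) 213–244.

[20] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second ed., Cambridge University Press, 2014.

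[21] R. Schwank, M. Drton, On the distance between mean and geometric median in high dimensions, preprint, 2025.

[22] J.W. Tukey, Mathematics and the picturing of data, in: Proceedings of the International Congress of Mathematicians, vol. 2, 1975, pp. 523–531.

[23] H. Wang, L. Ni, C.L. Tsai, Improving dimension reduction via contour-projection, Statist. Sinica 18 (2008) 299–311.
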